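\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Sharp Factor of Four between Mobility-aware and Last-Window Demand Prediction for Stationary Markov Renewal Mobility with Decreasing Failure Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proactive caches are often filled according to a forecast of how mobile terminals (MTs) will move. We ask how much such a forecast can improve on repeating the request counts of the last time window. The MTs are independent, issue Poisson requests, and follow stationary Markov renewal processes whose sojourn laws depend only on the MT and its current area. Suppose that the sojourn times in the considered area have a decreasing failure rate (DFR). We prove that every predictor then has at least one quarter of the expected $\ell_1$ error, and of the mean squared error, of the last-window counts. This holds for every finite network, window length and number of MTs, with arbitrary finite-mean sojourn laws in the other areas. It holds even if the predictor knows the model, all past trajectories and the next entry time of every absent MT. The constant is best possible for every DFR law. The same factor bounds the caching loss integrated over the storage price. For the $\ell_1$ error of the normalized preference, the sharp factor in the large-population limit is two. Without DFR the bound can fail: for Erlang sojourn times with $\alpha$ phases, the largest gain in mean squared error lies between $2\alpha+2$ and $4\alpha+4$.
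\end{abstract}

\section{Introduction}

An agent that controls an edge cache has to choose its contents before the requests arrive. Since mobile terminals (MTs) have different interests, the demand in its area changes as they come and go. Tracking them costs communication and reveals their locations. It is therefore useful to know the largest benefit that tracking can bring.

\subsection{Background}

Mobility-aware caching is surveyed in \cite{Wang}, and Markov renewal processes are used as a mobility model in \cite{Lee}. Ye, Xiao and Skoglund \cite{Ye} combine this model with decentralized multi-task learning. Their agents learn from the requests in a window $[-t_d,0]$ and predict the content preference in $[0,t_d]$. Samples are reweighted by predicted residence times, and model weights are transferred between neighbors. Trace-driven experiments show a smaller $\ell_1$ preference error and a larger hit ratio than without these steps. No lower bound on the prediction error is given.

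Limits on mobility prediction are usually stated for the next location of one user, through Fano's inequality \cite{Song} or estimates of the Bayes error \cite{Xu}. The minimax cost of not knowing the law of a renewal process is found in \cite{Han}. In queueing theory, elapsed holding times are used to predict future load in \cite{Duffield}, and delay predictors based on recent history are compared with those based on the queue length in \cite{Ibrahim}.

The closest earlier result is the inequality of Cover and Hart \cite{Cover}, in the form given by Gneiting \cite{Gneiting}. Under a metric loss or the squared loss, one independent copy of the target has at most twice the risk of the best prediction. If the MTs follow stationary reversible Markov chains, the past and future request counts are independent copies given the present positions. The gain over the last window is then at most two. One-way traffic and non-exponential sojourn times both break this argument, and we know of no earlier bound that covers them.

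\subsection{Motivation}

The cases left out are those in which mobility prediction looks most promising. An MT may follow a fixed route on a fixed schedule, so that its arrival is known exactly while the last window says nothing about it. Yet each arrival is followed by a departure. We show that the uncertainty of the departures controls everything that can be gained by predicting the arrivals.

All results below concern independent MTs with stationary Markov renewal mobility and Poisson requests (Assumption~\ref{as1}).

\begin{itemize}
\item If the sojourn times in the considered area have a decreasing failure rate (DFR), no predictor improves the $\ell_1$ or squared error of the last-window counts by more than a factor of four. No reversibility is needed. The proof rests on a convex order inequality for a single MT.
\item Under DFR, the factor is also four for the caching loss integrated over the storage price. It is two for the preference error of \cite{Ye} in the large-population limit. Messages from other agents reduce the optimal squared error by at most a factor of three.
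\item For other sojourn laws, we bound the gain in squared error through the characteristic function. For Erlang laws this determines the largest gain within a factor of two.
\item We give examples showing that the constants four and two cannot be lowered.
\end{itemize}

Section II sets up the model and proves the main bound. Section III treats caching, preferences and general sojourn laws. Section IV contains the examples, and Section V concludes. The longer proofs are in the appendices.

\section{System Model and Limit on Demand Prediction}

As in \cite{Ye}, there are $N\ge2$ agents with disjoint areas, $M$ MTs and $F$ contents. We work in continuous time, and fix an agent $i$ and a window length $t_d>0$.

\subsection{Problem Formulation}

\begin{assumption}\label{as1}
The MTs move independently. MT $m$ follows a time-stationary Markov renewal process whose embedded chain is irreducible and has no self-transitions. Given the sequence of visited areas, the sojourn times are independent, and a sojourn in area $j$ has a law $\Psi_{m,j}$ on $(0,\infty)$ with finite mean. MT $m$ requests content $f$ according to a Poisson process of rate $\nu_{m,f}\ge0$. These processes are independent of each other and of the movement.
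\end{assumption}

The vectors $\bm\nu_m=(\nu_{m,f})_f$ are arbitrary, so groups with different Zipf preferences are included. Let $n_f^-$ and $n_f^+$ count the requests for $f$ made in area $i$ during $(-t_d,0]$ and $(0,t_d]$. The \emph{last-window predictor} of $\bm n^+$ is $\bm n^-$. It needs no mobility model and no communication.

Let $\HH$ be generated by the trajectories and requests of all MTs up to time $0$, together with the next time of entry into area $i$ of each MT that is outside it at time $0$. A \emph{predictor} is any $\HH$-measurable vector, and it may depend on the true model. This covers every learning algorithm run on past data, with any amount of communication. Independent randomization can be added to $\HH$ without changing the proofs. For $q\in\{1,2\}$, the best achievable error is
\begin{equation}
e_q^*=\inf_{\hat{\bm n}}\ \E\|\hat{\bm n}-\bm n^+\|_q^q ,\tag{P1}
\end{equation}
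where $\hat{\bm n}$ ranges over all predictors. We compare it with $e_q^-=\E\|\bm n^--\bm n^+\|_q^q$, and call $e_q^-/e_q^*$ the \emph{gain}.

\begin{assumption}\label{as2}
For each $m$, the law $\Psi_{m,i}$ is DFR. That is, its survival function is positive and log-convex on $[0,\infty)$.
\end{assumption}

This assumption concerns area $i$ only. It allows exponential, hyperexponential and Lomax laws, and gamma and Weibull laws with shape at most one. A DFR law on $(0,\infty)$ has no atoms.

Let $Y_m^-$ and $Y_m^+$ be the times that MT $m$ spends in area $i$ during the two windows. Given these times, the counts are independent Poisson variables. Since $\E Y_m^+=\E Y_m^-$, every $\bm v\in\mathbb R^F$ satisfies
\begin{align}
\E\langle\bm v,\bm n^+-\bm n^-\rangle^2
&=\sum\nolimits_m\langle\bm v,\bm\nu_m\rangle^2\,\E(Y_m^+-Y_m^-)^2\nonumber\\
&\quad+2\sum\nolimits_fv_f^2\,\E n_f^+,\label{poi1}\\
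\E\Var(\langle\bm v,\bm n^+\rangle|\HH)
&=\sum\nolimits_m\langle\bm v,\bm\nu_m\rangle^2\,\E\Var(Y_m^+|\HH)\nonumber\\
&\quad+\sum\nolimits_fv_f^2\,\E n_f^+.\label{poi2}
\end{align}

\subsection{Error Analysis}

We first fix one MT and one content, and drop their indices. Let $X^-$ and $X^+$ be the two request counts. Let $X'$ be a copy of $X^+$ that is conditionally independent of it given $\HH$.

The movement regenerates at each entry into area $i$. Hence visits and absences form a stationary alternating renewal process. We write $S$ for a generic visit length, $\bar\Psi$ for its survival function, and $D$ for a generic absence length. Entries and departures each occur at mean rate $\kappa=1/(\E S+\E D)$, and the period that begins at such an instant has a fresh independent length.

Let $A$ and $R$ be the elapsed and remaining lengths of the period that covers time $0$. The standard description of the stationary process \cite{Asmussen} gives, for $\varphi\ge0$,
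\begin{equation}\label{palm}
\begin{aligned}
\E[\varphi(A,R);\text{in}]&=\kappa\,\E\int_0^S\varphi(S-r,r)\,dr,\\
\E[\varphi(A,R);\text{out}]&=\kappa\,\E\int_0^D\varphi(D-r,r)\,dr,
\end{aligned}
\end{equation}
where ``in'' and ``out'' refer to area $i$ at time $0$. Given the current period, all earlier and later periods are independent, with the laws of $S$ and $D$. In particular, $(A,R)$ is exchangeable on each of the two events.

We use three families of laws for the number of requests made in area $i$:
\begin{itemize}
\item $K(r)$ is its law over $(0,t_d]$ for an MT that is inside at time $0$ and leaves at time $r$;
\item $L_a(u)$ is its law over $(u,t_d]$ for an MT whose current visit has age $a$ at time $u$;
\item $L(u)=L_0(u)$ is its law for an MT that enters at time $u$.
\end{itemize}
For $u\ge t_d$, the last two are the point mass at zero. The symbol $\preceq$ denotes the usual stochastic order.

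\begin{lemma}\label{lem1}
Let Assumption \ref{as1} hold.
\begin{enumerate}
\item[(a)] Given the current period, $X^-$ and $X^+$ are independent. Their laws are $K(A),K(R)$ on ``in'' and $L(A),L(R)$ on ``out''. Hence $X^+-X^-$ is symmetric.
\item[(b)] Given $\HH$, the law of $X^+$ is $L_A(0)=\E[K(R)|A]$ on ``in'' and $L(R)$ on ``out''.
\item[(c)] In the order $\preceq$, $L(u)$ is nonincreasing in $u$ and $K(r)$ is nondecreasing in $r$. Under Assumption \ref{as2}, $L_a(u)$ is nondecreasing in $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by reading the periods forwards and backwards from time $0$. Part (b) follows from regeneration, because the route after a visit is independent of its length and of the earlier trajectory.

For (c), it suffices to order the times spent in the area, since a Poisson law increases with its mean. A later entry observes the same process over a shorter interval, which proves the claim for $L$. After a departure at time $r$, the time spent outside is accumulated over an interval of length $(t_d-r)_+$. It is thus nonincreasing in $r$, which proves the claim for $K$. Finally, log-convexity makes $\bar\Psi(a+x)/\bar\Psi(a)$ nondecreasing in $a$. So the remaining visit increases stochastically with its age, and the claim for $K$, applied to the window $(u,t_d]$, gives the claim for $L_a$.
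\end{proof}

The next lemma is the main step. It replaces the hypothesis in \cite{Cover,Gneiting} that the past is an independent copy of the future.

\begin{lemma}\label{lem2}
Let Assumptions \ref{as1} and \ref{as2} hold. For every even convex $d:\mathbb Z\to\mathbb R$ with $d(0)=0$ and at most quadratic growth,
\begin{equation}\label{key}
\E\,d(X^+-X^-)\le2\,\E\,d(X^+-X').
\end{equation}
Moreover,
\begin{equation}\label{key2}
\E(X^+-X^-)^2\le4\,\E\Var(X^+|\HH)-2\,\E X^+ .
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

\begin{theorem}[Limit on mobility-aware prediction]\label{thm1}
Under Assumptions \ref{as1} and \ref{as2},
\begin{align}
e_1^*&\ge\tfrac14\,e_1^-,\label{main1}\\
e_2^*&\ge\tfrac14\,e_2^-+\tfrac12\,\E\|\bm n^+\|_1.\label{main2}
\end{align}
Both inequalities also hold for each content separately.
\end{theorem}
\begin{proof}
Fix a content $f$, and put $\Delta_m=X_m^+-X_m^-$ and $\Delta_m'=X_m^+-X_m'$. Each of these two families consists of independent symmetric variables, and the $X_m^+$ are independent given $\HH$. The conditional mean minimizes the squared error, so summing \eqref{key2} over $m$ and $f$ proves \eqref{main2}.

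For \eqref{main1}, let $\xi_1,\dots,\xi_M$ be independent fair $\{0,1\}$ variables, independent of everything else. Let $\varphi$ be convex with at most linear growth, and let $d(x)=\frac12(\varphi(x)+\varphi(-x))-\varphi(0)$. Symmetry and \eqref{key} give
\[
\E\varphi(\xi_m\Delta_m)=\varphi(0)+\tfrac12\E\,d(\Delta_m)\le\E\varphi(\Delta_m').
\]
We now use the usual argument for adding independent variables in convex order \cite{Shaked}. Replace $\xi_m\Delta_m$ by $\Delta'_m$ for one $m$ at a time, taking $\varphi(x)=\E|x+W|$ with $W$ the sum of the other terms. This gives $\E|\sum_m\xi_m\Delta_m|\le\E|\sum_m\Delta_m'|$. By Jensen's inequality over the $\xi_m$,
\[
\E|n_f^+-n_f^-|\le2\,\E\Big|\sum\nolimits_m\xi_m\Delta_m\Big|\le2\,\E|n_f^+-n_f'|,
\]
where $n_f'=\sum_mX_m'$. Given $\HH$, the variables $n_f'$ and $n_f^+$ have the same law. So $\E|n_f^+-n_f'|\le2\,\E|n_f^+-\hat n_f|$ for every predictor. Summing over $f$ proves \eqref{main1}.
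\end{proof}

The right-hand sides of \eqref{main1} and \eqref{main2} involve only the counts of two consecutive windows. An agent can therefore estimate, from its own request log and without any trajectory data, a floor on the error of all mobility-aware schemes.

\section{Caching, Preferences and General Sojourn Times}

\subsection{Caching Loss and Preference Error}

Suppose that storing one content for one window has a price $\lambda>0$, measured in hits. This is the Lagrangian form of a cache capacity. A policy selects an $\HH$-measurable set $\mathcal C(\lambda)$ of contents. Its loss against a cache that knows $\bm n^+$, integrated over the price, is
\[
\mathcal L=\int_0^\infty\E\Big[\sum_f(n_f^+-\lambda)_+-\sum_{f\in\mathcal C(\lambda)}(n_f^+-\lambda)\Big]d\lambda .
\]
Let $\mathcal L^-$ be the loss of most popular caching from the last window, which takes $\mathcal C(\lambda)=\{f:n_f^->\lambda\}$.

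\begin{corollary}[Caching loss]\label{cor1}
Under Assumptions \ref{as1} and \ref{as2}, every policy satisfies $\mathcal L\ge\frac14\mathcal L^-+\frac14\E\|\bm n^+\|_1$.
\end{corollary}
\begin{proof}
For $x,y\ge0$, direct integration gives the mixture representation of the squared loss \cite{Ehm},
\[
\int_0^\infty\big[(y-\lambda)_+-(y-\lambda)\one\{x>\lambda\}\big]d\lambda=\tfrac12(y-x)^2 .
\]
Hence $\mathcal L^-=e_2^-/2$. At each price, the best policy stores $\{f:\E[n_f^+|\HH]>\lambda\}$, so $\mathcal L\ge e_2^*/2$. Now apply \eqref{main2}.
\end{proof}

The error reported in \cite{Ye} is the $\ell_1$ distance to the observed preference, averaged over the agents. Define $\bm p^\pm=\bm n^\pm/\|\bm n^\pm\|_1$, with any fixed probability vector used when there are no requests.

\begin{corollary}[Preference error]\label{cor2}
Let Assumptions \ref{as1} and \ref{as2} hold, with at least one positive request rate. Let the population consist of $k$ independent copies of the $M$ MTs. Then every sequence of predictors $\hat{\bm p}$ satisfies
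\[
\liminf_{k\to\infty}\sqrt k\,\E\|\hat{\bm p}-\bm p^+\|_1\ge\frac12\lim_{k\to\infty}\sqrt k\,\E\|\bm p^--\bm p^+\|_1 .
\]
\end{corollary}
\begin{proof}
The proof is in Appendix B.
\end{proof}

We can also bound the value of the information sent by other agents, such as the transferred weights of \cite{Ye}. Call a predictor \emph{local} if it uses only the model and the past entries into and departures from area $i$.

\begin{corollary}[Value of messages]\label{cor3}
Under Assumptions \ref{as1} and \ref{as2}, some local predictor has mean squared error at most $3e_2^*$.
\end{corollary}
\begin{proof}
For each MT and content, predict the mean of $L_A(0)$ on ``in'' and the mean of $L(A)$ on ``out''. The difference from $\E[X^+|\HH]$ has mean zero by exchangeability. Its second moment is the quantity $B$ of Appendix A with $d(x)=x^2$. By \eqref{Bbound} and \eqref{Ibound}, $B\le2\,\E\Var(X^+|\HH)$. The squared error for this MT and content is thus at most $3\,\E\Var(X^+|\HH)$. These errors add over the independent MTs and over the contents.
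\end{proof}

\subsection{General Sojourn Times}

When visits have nearly constant length, departures become predictable too. For a law $\Psi$ on $(0,\infty)$ with characteristic function $\psi$, let $\Lambda(\Psi)$ be the least constant such that
\begin{equation}\label{Lam}
1-\operatorname{Re}\psi(\omega)\le\Lambda(\Psi)\big(1-|\psi(\omega)|^2\big),\quad\omega\in\mathbb R,
\end{equation}
with $\Lambda(\Psi)=\infty$ if there is none. Since $1-|\psi|^2\le2(1-\operatorname{Re}\psi)$, we always have $\Lambda(\Psi)\ge\frac12$.

\begin{theorem}[Gain without DFR]\label{thm2}
Let Assumption \ref{as1} hold, and let $\Lambda=\max_m\Lambda(\Psi_{m,i})$ be finite. Then $e_2^-\le8\Lambda\,e_2^*$. If every $\Psi_{m,i}$ is an Erlang law with $\alpha$ phases, then $e_2^-\le(4\alpha+4)\,e_2^*$.
\end{theorem}
\begin{proof}
The proof is in Appendix C.
\end{proof}

\section{Examples and Discussion}

The predictors in this section use only past trajectories, so the sharpness of our bounds does not depend on the entry times that we added to $\HH$. Unless stated otherwise, there is one MT and one content, requested at rate $\nu$. As $\nu\to\infty$, we have $X^\pm/\nu\to Y^\pm$ in $L^2$. Error ratios for $Y^+$ are therefore limits of error ratios for the counts.

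Put $b(u)=(t_d-|u|)_+$. A visit $(s,s+S)$ contributes exactly $b(s)-b(s+S)$ to $Y^+-Y^-$.

\subsection{Two Areas}

\begin{proposition}\label{prop1}
Let $N=2$. Let the sojourn law in area $i$ be $\Psi$, and let the sojourn in the other area be a constant $D\ge2t_d$.
\begin{enumerate}
\item[(a)] If $\Psi$ is exponential, then \eqref{main2} is an equality for every $\nu$.
\item[(b)] For every $\Psi$ with finite mean and $q\in\{1,2\}$, there is a predictor with
\[
\liminf_{\nu\to\infty}\frac{e_q^-}{\E|\hat n-n^+|^q}\ge4\bar\Psi(2t_d).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The next entry time of an absent MT is determined by its past. For (a), we check the three steps of Appendix A with $d(x)=x^2$. The law $L_a(u)$ does not depend on $a$, so \eqref{inside} and \eqref{Isquare} are equalities. For $r\le D/2$, both $L(D-r)$ and $L(r+D)$ are the point mass at zero. Also $D/2\ge t_d$, so \eqref{Bbound} is an equality.

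For (b), predict that the MT will not leave area $i$ before $t_d$. That is, let $\hat n=\nu\hat Y$, where $\hat Y=t_d$ on ``in'' and $\hat Y=(t_d-R)_+$ on ``out''. The error $\hat Y-Y^+$ equals $t_d-u$ if there is a departure at $u\in(0,t_d)$, and zero otherwise. Hence
\[
\E|\hat Y-Y^+|^q=\kappa\,t_d^{q+1}/(q+1).
\]
At most one visit meets $(-t_d,t_d)$. When $S>2t_d$, the functions $b(s)$ and $b(s+S)$ have disjoint supports. Therefore
\begin{align*}
\E|Y^+-Y^-|^q&=\kappa\int_{\mathbb R}\E|b(s)-b(s+S)|^q\,ds\\
&\ge4\bar\Psi(2t_d)\,\kappa\,t_d^{q+1}/(q+1).\qedhere
\end{align*}
\end{proof}

Letting $t_d\to0$ in (b) shows that, for every DFR law with finite mean, the coefficient $\frac14$ of $e_1^-$, $e_2^-$ and $\mathcal L^-$ cannot be increased.

The constant in Corollary \ref{cor2} is also best possible. Take two independent MTs as in (a), each requesting its own content at rate $\nu$. By \eqref{poi1} and \eqref{poi2}, the ratio $\sigma_-^2/\sigma_*^2$ of Appendix B tends to $4$ for both contents as $\nu\to\infty$. That appendix also shows that the normalized conditional mean attains the limiting error $\sqrt{2/\pi}\,\sigma_*$.

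\subsection{One-Way Ring}

The next example has no deterministic sojourns and treats all agents alike.

\begin{proposition}\label{prop2}
Let the MT move in one direction around a ring of $N$ areas. Let all areas have the same sojourn law, with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. For every $\delta>0$ there are $t_d$, $N$ and $\nu$ such that, at every agent, a predictor that sees only the current area of the MT improves on $e_2^-$ by a factor of at least
\[
2+2\mu^2/\sigma^2-\delta .
\]
\end{proposition}
\begin{proof}
The proof is in Appendix D.
\end{proof}

With exponential sojourns, the gain approaches four at all agents at once. So the Cover--Hart factor of two already fails for irreversible Markov chains. With Erlang sojourns of $\alpha$ phases, $\mu^2/\sigma^2=\alpha$. Together with Theorem \ref{thm2}, this places the supremum of the gain in squared error in $[2\alpha+2,\,4\alpha+4]$. More generally, the gain can exceed four whenever $\sigma<\mu$. Within the gamma and Weibull families, the factor four for the squared error thus holds in all networks and windows if and only if the shape is at most one.

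Our baseline is the last-window histogram. It differs from the mobility-oblivious learning algorithm of \cite{Ye}, so the results give a floor for both algorithms of that paper and do not bound the ratio between them. We make no claim for the hit ratio at one fixed cache size, or for the normalized preference error with few MTs. Stationarity also excludes time-of-day effects.

\section{Conclusions}

For independent MTs with stationary Markov renewal mobility, Poisson requests and DFR sojourn times in the considered area, the largest gain of any predictor over the last-window counts is exactly four, in both $\ell_1$ and squared error. Regular movement in the other areas cannot raise this limit, whereas regular visit lengths in the area itself can. We have not determined the exact gain for laws that are not DFR, or the best constant in Corollary \ref{cor3}.

\appendices

\section{Proof of Lemma \ref{lem2}}

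Write $d(x)=\sum_{c\ge0}\beta_c(|x|-c)_+$, where $\beta_0=d(1)\ge0$ and $\beta_c=d(c+1)-2d(c)+d(c-1)\ge0$ for $c\ge1$. Put $\chi_z(x)=\one\{x>z\}$. For nonnegative integers $x,y,c$,
\begin{equation}\label{layer}
(|x-y|-c)_+=\sum_{z\ge0}\big(\chi_z(x)-\chi_z(y)\big)\big(\chi_{z+c}(x)-\chi_{z+c}(y)\big).
\end{equation}
Indeed, for $x>y$ the summand is one when $y\le z<x-c$, and zero otherwise.

For a law $P$ on the nonnegative integers, let $P[z]$ be the probability of exceeding $z$. For independent $U\sim P$ and $U'\sim P'$, define $J(P,P')=\E\,d(U-U')$ and
\[
Q(P,P')=\sum_{c,z\ge0}\beta_c\big(P[z]-P'[z]\big)\big(P[z+c]-P'[z+c]\big).
\]
All counts are dominated by a Poisson variable of mean $\nu t_d$, so the sums below converge absolutely. Taking expectations in \eqref{layer} gives
\begin{align}
J(P,P)&=2\sum\nolimits_{c,z}\beta_c\Cov\big(\chi_z(U),\chi_{z+c}(U)\big),\label{Jcov}\\
J(P,P')&=\tfrac12J(P,P)+\tfrac12J(P',P')+Q(P,P').\label{JQ}
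\end{align}
The form $Q$ is symmetric, and is unchanged when both laws are shifted by the same nonnegative integer. Comparing its factors term by term shows that
\begin{equation}\label{mono}
P_1\preceq P_2\preceq P_3\preceq P_4\ \Rightarrow\ 0\le Q(P_2,P_3)\le Q(P_1,P_4).
\end{equation}
For $d(x)=x^2$, \eqref{JQ} shows that $Q$ is the squared difference of the means.

\emph{Step 1: the MT is inside at time $0$.} We claim that
\begin{equation}\label{inside}
\E[d(X^+-X^-);\text{in}]\le\E[d(X^+-X');\text{in}].
\end{equation}
The idea is the one behind the decay of correlations in stochastically monotone chains \cite{Daley}. Since $J$ is affine in each argument, Lemma \ref{lem1}(a),(b) shows that the two sides of \eqref{inside} are
\[
\E[J(L_A(0),K(A));\text{in}]\quad\text{and}\quad\E[J(L_A(0),K(R));\text{in}].
\]
By \eqref{layer}, $J(L_a(0),K(r))$ is the sum over $c,z$ of $\beta_c$ times
\begin{multline*}
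L_a(0)[z+c]+K(r)[z+c]\\
-L_a(0)[z]\,K(r)[z+c]-L_a(0)[z+c]\,K(r)[z].
\end{multline*}
Condition on ``in''. Then $A$ and $R$ have the same law, so the first two terms contribute equally to both sides. By Lemma \ref{lem1}(c), each product has the form $\varphi_1(a)\varphi_2(r)$ with nonnegative nondecreasing factors. For such functions,
\[
\E\,\varphi_1(A)\varphi_2(R)\le\E\,\varphi_1(A)\varphi_2(A).
\]
For indicators of upper half-lines this holds because the right side is the smaller of the two probabilities. The general case follows by integrating over level sets. This proves \eqref{inside}.

\emph{Step 2: the MT is outside at time $0$.} By Lemma \ref{lem1}(a),(b), identity \eqref{JQ} and the exchangeability of $(A,R)$,
\begin{equation}\label{outside}
\E[d(X^+-X^-);\text{out}]=\E[d(X^+-X');\text{out}]+B,
\end{equation}
where $B=\E[Q(L(A),L(R));\text{out}]$. For $r\le D/2$ we have $L(r+D)\preceq L(D-r)\preceq L(r)$. Hence \eqref{palm} and \eqref{mono} give
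\begin{equation}\label{Bbound}
B=2\kappa\,\E\int_0^{D/2}Q\big(L(r),L(D-r)\big)\,dr\le2I,
\end{equation}
where
\[
I=\kappa\int_0^{t_d}\E\,Q\big(L(u),L(u+D)\big)\,du .
\]
Here we used that the integrand of $I$ is nonnegative and vanishes for $u\ge t_d$. Combining \eqref{inside}--\eqref{Bbound},
\begin{equation}\label{sum}
\E\,d(X^+-X^-)\le\E\,d(X^+-X')+2I .
\end{equation}

\emph{Step 3: the departures account for $I$.} We decompose the conditional covariances over the jumps of a martingale, as in the hazard rate representation of a variance \cite{Efron}. For $0\le u\le t_d$, let $\HH_u$ be generated by $\HH$, by the entries, departures and counted requests of the MT up to time $u$, and by its next entry time if it is outside at time $u$. Thus the length of each absence is revealed when it begins.

Let $X(u)$ be the count over $(0,u]$, and let $\Pi_u$ be the law of $X^+$ given $\HH_u$. If the MT is inside with age $a$, then $\Pi_u$ is $L_a(u)$ shifted by $X(u)$. If it is outside with next entry time $s$, then $\Pi_u$ is $L(s)$ shifted by $X(u)$. For each $z$, the process $\Pi_u[z]$ is a bounded right-continuous martingale with final value $\chi_z(X^+)$.

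There are finitely many entries, departures and requests in the window. Between them, $\Pi_u[z]$ is continuous and of finite variation. Indeed, it is constant during an absence. During a visit that began at time $s$,
\[
L_{u-s}(u)[z]=G_z(u)/\bar\Psi(u-s),
\]
where $G_z(u)$ is the probability that an MT entering at $s$ is still on that visit at $u$ and has a count above $z$ over $(u,t_d]$. The numerator and the denominator are continuous and nonincreasing in $u$, and the denominator is positive.

For two bounded right-continuous martingales of finite variation, the expected product of their increments over an interval equals the expected sum of the products of their jumps in it \cite[Ch.~II]{Protter}. With \eqref{Jcov}, this gives
\begin{equation}\label{jumps}
\tfrac12\,\E\,d(X^+-X')=\E\sum_{0<u\le t_d}Q(\Pi_{u-},\Pi_u).
\end{equation}
The sums may be interchanged because each jump joins two stochastically ordered laws, so all products are nonnegative. To see this, note that almost surely no two events coincide, and consider the three types.
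\begin{itemize}
\item An entry causes no jump, since its time was known.
\item A request shifts $\Pi$ by one. It contributes a nonnegative term, which equals $1$ when $d(x)=x^2$.
\item Consider a departure at time $u$ that ends a visit of length $S$ and begins an absence of length $D$. Up to a common shift, it changes $L_S(u)$ into $L(u+D)$. By Lemma \ref{lem1}(c), $L(u+D)\preceq L(u)\preceq L_S(u)$. By \eqref{mono}, it contributes at least $Q(L(u),L(u+D))$.
\end{itemize}
Departures occur at mean rate $\kappa$, each with a fresh $D$. Their total expected contribution is therefore at least $I$, and
\begin{equation}\label{Ibound}
2I\le\E\,d(X^+-X').
\end{equation}
Inserting this into \eqref{sum} proves \eqref{key}. For $d(x)=x^2$, the left side of \eqref{jumps} is $\E\Var(X^+|\HH)$. Keeping the request terms gives
\begin{equation}\label{Isquare}
I+\E X^+\le\E\Var(X^+|\HH),
\end{equation}
and \eqref{sum} then proves \eqref{key2}.

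\section{Proof of Corollary \ref{cor2}}

Let $\bm\eta$ be the mean count vector of one copy of the population. Put $\bar{\bm p}=\bm\eta/\|\bm\eta\|_1$, and let $\Gamma$ be the Jacobian of $\bm x\mapsto\bm x/\sum_fx_f$ at $\bm\eta$. By the delta method,
\begin{equation}\label{delta}
\sqrt k\,(\bm p^\pm-\bar{\bm p})-\Gamma(\bm n^\pm-k\bm\eta)/\sqrt k\to\bm0
\end{equation}
in probability. The left side is bounded in $L^2$, because $\|\bm p^\pm-\bar{\bm p}\|_1\le2\|\bm n^\pm/k-\bm\eta\|_1/\|\bm\eta\|_1$. So the convergence also holds in $L^1$.

Fix $f$, and let $\bm v$ be row $f$ of $\Gamma$. Let $\sigma_-^2$ and $\sigma_*^2$ be the values of \eqref{poi1} and \eqref{poi2} for one copy. For a single MT and a single content of rate one, those two identities turn \eqref{key2} into
\[
\E(Y^+-Y^-)^2\le4\,\E\Var(Y^+|\HH).
\]
Hence $\sigma_-\le2\sigma_*$. By \eqref{delta}, the central limit theorem and uniform integrability,
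\[
\sqrt k\,\E|p_f^+-p_f^-|\to\sqrt{2/\pi}\,\sigma_- .
\]

Now put $Z_k=\langle\bm v,\bm n^+-\E[\bm n^+|\HH]\rangle/\sqrt k$. Both $\hat p_f$ and $\E[\bm n^+|\HH]$ are $\HH$-measurable, so \eqref{delta} gives
\[
\sqrt k\,\E|p_f^+-\hat p_f|\ge\E\inf_{h\in\mathbb R}\E\big[|Z_k-h|\,\big|\,\HH\big]-o(1).
\]
Realize all copies on one probability space. Given their information, $Z_k$ is a normalized sum of independent centered variables. Their conditional second and third absolute moments are i.i.d.\ and integrable. By the strong law and Lyapunov's theorem, the conditional law of $Z_k$ converges almost surely to $\mathcal N(0,\sigma_*^2)$, and so does its second moment. If $\sigma_*=0$ this is trivial.

The convergence thus holds in the Wasserstein-1 distance, which controls $\E|Z_k-h|$ uniformly in $h$. The infimum above therefore tends almost surely to $\sqrt{2/\pi}\,\sigma_*$. Fatou's lemma and summation over $f$ prove the corollary.

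Finally, \eqref{delta} holds for $\E[\bm n^+|\HH]$ and its normalization by the same argument. For this predictor the scaled error in coordinate $f$ is $\E|Z_k|+o(1)$, which tends to $\sqrt{2/\pi}\,\sigma_*$.

\section{Proof of Theorem \ref{thm2}}

By \eqref{poi1}, \eqref{poi2} and $8\Lambda\ge4$, it suffices to show for one MT that $\E(Y^+-Y^-)^2\le8\Lambda\,\E\Var(Y^+|\HH)$.

Let $w(u)$ be the expected time spent inside during $(u,t_d]$ after an entry at $u$. Let $g(u)$ be the expected time spent outside during $(u,t_d]$ after a departure at $u$. Both functions are nonincreasing on $[0,\infty)$ and vanish for $u\ge t_d$. Moreover, $w(u)+\E g(u+S)$ and $g(u)+\E w(u+D)$ both equal $(t_d-u)_+$. Thus
\begin{equation}\label{swap}
w(u)-\E w(u+D)=g(u)-\E g(u+S).
\end{equation}
For $h\in\{w,g\}$ and $x\ge0$, define
\begin{align*}
\rho_h(x)&=\int_0^\infty\big(h(u)-h(u+x)\big)^2du,\\
\gamma_h(x)&=\int_0^x\big(h(r)-h(x-r)\big)^2dr .
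\end{align*}
Folding the second integral at $x/2$ and using monotonicity, as in \eqref{Bbound}, gives $\gamma_h\le2\rho_h$. Also define
\begin{align*}
V_S&=\kappa\int_0^\infty\Var g(u+S)\,du,\\
V_D&=\kappa\int_0^\infty\Var w(u+D)\,du,\\
V_0&=\kappa\int_0^\infty\bar\Psi(a)\Var\big(g(S-a)\,\big|\,S>a\big)\,da .
\end{align*}

Given the current period, the mean of $Y^+$ is $t_d-g(R)$ on ``in'' and $w(R)$ on ``out''. Reveal the length of each later period when it begins. An entry at $u$ changes the conditional mean by $\E g(u+S)-g(u+S)$, and a departure changes it by $w(u+D)-\E w(u+D)$. These increments are orthogonal. So the expected variance of $Y^+$ given the current period is $V_S+V_D$. The same holds for $Y^-$, with $A$ in place of $R$, and the two times are conditionally independent. By \eqref{palm},
\begin{align}
\E\Var(Y^+|\HH)&=V_S+V_D+V_0,\label{aw}\\
\E(Y^+-Y^-)^2&=2V_S+2V_D\nonumber\\
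&\quad+\kappa\E\gamma_g(S)+\kappa\E\gamma_w(D).\nonumber
\end{align}
Identity \eqref{swap} implies $\kappa\E\rho_w(D)-V_D=\kappa\E\rho_g(S)-V_S$. Together with $\gamma_w\le2\rho_w$, this yields
\begin{equation}\label{ob}
\E(Y^+-Y^-)^2\le4V_D+\kappa\,\E\,\Omega(S),
\end{equation}
where
\[
\Omega(x)=2\rho_g(|x|)+\gamma_g(|x|)=\int_{\mathbb R}\big(g(|u|)-g(|u+x|)\big)^2du .
\]

By Plancherel's theorem, $\Omega(x)$ is an integral of $1-\cos\omega x$ against a nonnegative weight. Let $S'$ be an independent copy of $S$. Then \eqref{Lam} and $\gamma_g\le2\rho_g$ give
\[
\E\,\Omega(S)\le\Lambda\,\E\,\Omega(S-S')\le4\Lambda\,\E\rho_g(|S-S'|).
\]
Substitute $u=s+\min(S,S')$ in $\rho_g$, and split the integral at $s=0$:
\begin{align*}
&\kappa\,\E\rho_g(|S-S'|)\\
&=\kappa\int_{\mathbb R}\E\big[(g(s+S)-g(s+S'))^2;\ \min(S,S')>-s\big]ds\\
&=2V_S+2\kappa\int_0^\infty\bar\Psi(a)^2\Var\big(g(S-a)\,\big|\,S>a\big)\,da\\
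&\le2(V_S+V_0).
\end{align*}
So the right side of \eqref{ob} is at most $4V_D+8\Lambda(V_S+V_0)$. Comparing with \eqref{aw} proves the first claim.

For an Erlang law with $\alpha$ phases of mean $\tau$, we have $\psi=\zeta^\alpha$ with $\zeta=(1-\mathrm i\omega\tau)^{-1}$. Since $|1-\zeta|^2=1-|\zeta|^2$, the Cauchy--Schwarz inequality gives
\[
|1-\psi|^2=(1-|\zeta|^2)\Big|\sum_{l=0}^{\alpha-1}\zeta^l\Big|^2\le\alpha\,(1-|\psi|^2).
\]
As $2(1-\operatorname{Re}\psi)=|1-\psi|^2+1-|\psi|^2$, it follows that $\Lambda\le(\alpha+1)/2$.

\section{Proof of Proposition \ref{prop2}}

We work with $Y^\pm$, and let $N\to\infty$ before $t_d\to\infty$. Here $\kappa=1/(N\mu)$, and $D$ is a sum of $N-1$ sojourn times. A visit that meets $(-t_d,t_d)$ is the only such visit if both adjacent absences exceed $2t_d$. Hence
\[
\E(Y^+-Y^-)^2\ge\kappa\Pr(D>2t_d)^2\int_{\mathbb R}\E\big(b(s)-b(s+S)\big)^2ds .
\]
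Visits that lie within one of the two windows show that the integral is at least $2\,\E[S^2(t_d-S)_+]$. Therefore
\begin{equation}\label{ring1}
\liminf_{N\to\infty}N\,\E(Y^+-Y^-)^2\ge2t_d\,\E S^2/\mu-o(t_d).
\end{equation}

Let $T_1<T_2<\cdots$ be the transition times after $T_0=0$, and put $U_j=\min(T_{j+1},t_d)-\min(T_j,t_d)$. The number $j$ of transitions that the MT needs to reach area $i$ is uniform on $\{0,\dots,N-1\}$ and independent of these times. Predict $Y^+$ by $\hat Y=y_j=\mu\,\one\{1\le j\le t_d/\mu\}$. Given $j$, we have $Y^+=\sum_{l\ge0}U_{j+lN}$. Only finitely many $U_j$ are nonzero, and their sum is $t_d$. By bounded convergence,
\[
\lim_{N\to\infty}N\,\E(Y^+-\hat Y)^2=\E\sum\nolimits_{j\ge0}(U_j-y_j)^2 .
\]

We bound the three terms of this sum. First, $\sum_jU_j^2$ is at most the integral over $u\in(0,t_d)$ of the length of the sojourn that covers $u$. Its mean is thus at most $t_d\,\E S^2/\mu$. Second, $\sum_jy_j^2\le\mu t_d$. Third,
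\[
\sum\nolimits_jy_jU_j=\mu\big[\min(T_{\lfloor t_d/\mu\rfloor+1},t_d)-\min(T_1,t_d)\big],
\]
whose mean is $\mu t_d-o(t_d)$ by the law of large numbers. Together these give
\begin{equation}\label{ring2}
\lim_{N\to\infty}N\,\E(Y^+-\hat Y)^2\le t_d\,\sigma^2/\mu+o(t_d).
\end{equation}
The ratio of the right sides of \eqref{ring1} and \eqref{ring2} tends to $2\,\E S^2/\sigma^2=2+2\mu^2/\sigma^2$. Choose $t_d$, then $N$, then $\nu$ large, and take $\hat n=\nu\hat Y$. By the symmetry of the ring, the same choice works at every agent.

\end{document}
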